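\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\mb}{\mathbf}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Key Capacity of Product Sources and Stationary Gaussian Processes by Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Liu, Cuff and Verd\'u on secret key agreement with rate-limited one-way communication. The first, that rate splitting is optimal for product sources, follows by applying the Csisz\'ar--Narayan theorem to one randomly chosen factor. The second is a water-filling formula for stationary Gaussian processes. We prove it under the original nondegeneracy condition for all continuous spectra, a class that contains the Wiener class. The proof rests on the observation that a Gaussian source matters only through two conditional covariance matrices. It uses the coding theorem for memoryless scalar Gaussian sources and the scalar entropy power inequality, and constructs no new code. The same observation gives the explicit tradeoff for memoryless vector Gaussian sources without a commutativity assumption, provided that the sender's covariance given the receiver's observation is nonsingular.
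\end{abstract}

\section{Introduction}
Two terminals A and B observe correlated sources and wish to agree on a key. Terminal A may send one public message, and the key must stay secret from an eavesdropper who sees this message and a third source. Csisz\'ar and Narayan \cite{CN} gave a single-letter expression for the largest key rate $R(r)$ at message rate $r$ when the sources are memoryless and finite. Watanabe and Oohama found $R(r)$ for scalar Gaussian sources \cite{WO10}. For vector Gaussian sources they reduced it to a matrix optimization \cite{WO11}, using the enhancement method of \cite{WSS}.

Liu, Cuff and Verd\'u \cite{LCV} proved that nothing is lost by treating the factors of a product source separately:
\begin{align}\label{split}
R(r)=\max_{r_1+\dots+r_L\le r}\ \sum_{i=1}^L R_i(r_i).
\end{align}
They then obtained a water-filling formula for stationary Gaussian processes. These are Theorems~1 and~6 of \cite{LCV}. We reprove both by letting the terminals use one source to simulate another.

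The proof of \eqref{split} in \cite{LCV} applies the Csisz\'ar--Narayan theorem to the product. It then carries out a second single-letterization, across the factors, with new auxiliary variables and two uses of the Csisz\'ar sum identity \cite[Lemma~6]{LCV}. We start from the same theorem, but apply it to a source that outputs one random factor together with its label. This source simulates the product by the law of large numbers, and its single-letter expression is already an average over the factors. The second single-letterization therefore disappears. The closest earlier idea we know is the direct-sum construction with which Fukuda and Wolf \cite{FW} pass from additivity for identical quantum states or channels to additivity for different ones.

For stationary processes, the achievability proof in \cite{LCV} develops a one-shot bound from the likelihood encoder and soft covering, proves uniform Chernoff estimates, and transfers them between Toeplitz and circulant matrices. The converse there uses the enhancement-based theorem of \cite{WO11}. Our proof rests on one comparison between Gaussian sources (Lemma~\ref{lem:sim}). Adding publicly known noise to A's observation increases its covariance but leaves both conditional covariances unchanged. Combined with the classical ordering of Gaussian experiments \cite{HT}, this lets the terminals simulate a memoryless source \emph{exactly}, so that existing codes keep their reliability and secrecy. Used in the other direction, the comparison reduces the converse to independent scalar pairs with no eavesdropper.

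\emph{Organization.} Section~\ref{sec:pre} gives the model and the three published results that we use. Section~\ref{sec:main} states the theorems and proves \eqref{split}. Section~\ref{sec:sim} compares Gaussian sources, and Section~\ref{sec:stat} treats stationary processes. The Appendix extends the Csisz\'ar--Narayan theorem to general alphabets. It is needed neither for finite sources nor for the Gaussian results.

\section{Preliminaries}\label{sec:pre}
\subsection{Key Generation with One-Way Communication}
Logarithms are natural, alphabets are standard Borel, and Gaussian variables are real with zero mean. Terminal A, terminal B and the eavesdropper observe $X^n$, $Y^n$ and $Z^n$ respectively. In a \emph{scheme}, A draws a key $K$ and a message $W$ from finite sets $\mathcal K$ and $\mathcal W$ according to some $P_{KW|X^n}$, and B forms an estimate $\hat K$ from $(W,Y^n)$. We allow B to randomize, since the maximum a posteriori rule does at least as well. Put
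\begin{align*}
\epsilon=\mathbb P[\hat K\ne K],\qquad \nu=\log|\mathcal K|-H(K|W,Z^n).
\end{align*}
Both depend on the source only through the laws of $(X^n,Y^n)$ and $(X^n,Z^n)$. Fano's inequality gives
\begin{align}
H(K|W,Z^n)-H(K|W,Y^n)&\ge(1-\epsilon)\log|\mathcal K|-\nu-\log2,\label{fano1}\\
H(K,W|Y^n)&\le\log|\mathcal W|+\epsilon\log|\mathcal K|+\log2.\label{fano2}
\end{align}

A pair $(R,r)$ is \emph{achievable} if there are schemes, one for each $n$, with $\epsilon+\nu\to0$, $\liminf\frac1n\log|\mathcal K|\ge R$ and $\limsup\frac1n\log|\mathcal W|\le r$. For $r\ge0$, let $R(r)$ be the supremum of such $R$. A diagonal argument shows that the set of achievable pairs is closed, so the nondecreasing function $R(\cdot)$ is upper semicontinuous. When schemes are run in parallel on independent sources, the rates add and $\epsilon+\nu$ is subadditive.

For a memoryless source $(X,Y,Z)$, call $(\kappa,c)$ a \emph{single-letter pair} if
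\begin{align}\label{pair}
\kappa=H(V|U,Z)-H(V|U,Y),\qquad c=I(U,V;X|Y)<\infty
\end{align}
for some Markov chain $(U,V)-X-(Y,Z)$ in which $V$ takes finitely many values. Equivalently, $\kappa=I(V;Y|U)-I(V;Z|U)$.

\begin{fact}[{\cite[Theorem~2.6]{CN}}]\label{fact:CN}
For a memoryless source:
\begin{enumerate}
\item[(a)] every single-letter pair satisfies $\kappa\le R(c)$;
\item[(b)] if $(R,r)$ is achievable and $\eta>0$, some single-letter pair has $\kappa\ge R-\eta$ and $c\le r+\eta$.
\end{enumerate}
\end{fact}
Reference \cite{CN} treats finite alphabets. The general case is in the Appendix.

\subsection{Scalar Gaussian Sources}
For $x,\lambda\ge0$ define
\begin{align*}
F(x,\lambda)=\tfrac12\log\left(e^{-2x}+\lambda(1-e^{-2x})\right).
\end{align*}
For $\sigma^2>b>a>0$, let $\mathsf G(\sigma^2,a,b)$ be the memoryless scalar Gaussian source with $\Var X=\sigma^2$, $\Var(X|Y)=a$, $\Var(X|Z)=b$ and $Y-X-Z$.

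\begin{fact}[\cite{WO10}]\label{fact:WO}
For every $x\ge0$, the pair $(F(x,b/a),x)$ is achievable for $\mathsf G(\sigma^2,a,b)$.
\end{fact}
This is also \cite[Proposition~3]{WO11}, with auxiliary variable equal to $X$ plus independent Gaussian noise.

\begin{fact}[Conditional entropy power inequality \cite{Berg}]\label{fact:EPI}
If $X$ and $N$ are nondegenerate scalar Gaussian variables and $N$ is independent of $(X,T)$, then $e^{2h(X+N|T)}\ge e^{2h(X|T)}+e^{2h(N)}$.
\end{fact}

Fix $\mu>0$. For $\lambda>1+\mu$ put
\begin{align*}
s(\lambda)=\frac12\log\frac{(\lambda-1)(1+\mu)}{\lambda\mu},\qquad k(\lambda)=\frac12\log\frac{\lambda}{1+\mu},
\end{align*}
and put $s(\lambda)=k(\lambda)=0$ otherwise. Both functions are continuous and nondecreasing, and we extend them to $\lambda=\infty$ by their limits. Differentiation shows that $F(x,\lambda)-\mu x$ is maximal at $x=s(\lambda)$, where $F=k(\lambda)$. Thus
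\begin{align}\label{phi}
\phi(\lambda):=\max_{x\ge0}\{F(x,\lambda)-\mu x\}=k(\lambda)-\mu s(\lambda)\ge0 .
\end{align}
For $t\ge1$ we have $F(x,\lambda)\le F(x,t\lambda)\le F(x,\lambda)+\frac12\log t$, and hence
\begin{align}\label{lip}
\phi(\lambda)\le\phi(t\lambda)\le\phi(\lambda)+\tfrac12\log t .
\end{align}

\section{Main Results}\label{sec:main}
\subsection{Product Sources}
\begin{theorem}[{\cite[Theorem~1]{LCV}}]\label{thm:prod}
Suppose a memoryless source satisfies $P_{\mb{XY}}=\prod_{i=1}^LP_{X_iY_i}$ and $P_{\mb{XZ}}=\prod_{i=1}^LP_{X_iZ_i}$. Then \eqref{split} holds, where $R_i$ is the key-rate function of $(X_i,Y_i,Z_i)$. If the $R_i$ are differentiable and $(r_i^*)$ attains the maximum, then $R_i'(r_i^*)$ has the same value for all $i$ with $r_i^*>0$.
\end{theorem}

\begin{proof}
Only the two pairwise laws matter, so we may take the $L$ triples to be independent. Running schemes in parallel gives ``$\ge$'' in \eqref{split}.

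For the converse, let $(R,r)$ be achievable for the product. Let $Q$ be uniform on $\{1,\dots,L\}$ and independent of the triples, and consider the memoryless source
\begin{align*}
\tilde X=(Q,X_Q),\qquad \tilde Y=(Q,Y_Q),\qquad \tilde Z=(Q,Z_Q).
\end{align*}
Among $N$ samples, with probability tending to one, every label occurs at least $n=\lfloor N/L-N^{2/3}\rfloor$ times. Given any such label sequence, the first $n$ samples with each label form $n$ samples of the product, independent of the unused samples. The terminals run the product scheme on them. For the other label sequences, A draws an independent uniform key and sends a fixed message. This adds $o(1)$ to $\epsilon$ and does not increase $\nu$. Hence $(R/L,r/L)$ is achievable for $(\tilde X,\tilde Y,\tilde Z)$.

By Fact~\ref{fact:CN}(b), this source has a single-letter pair with $\kappa\ge R/L-\eta$ and $c\le r/L+\eta$. Each of the three terms in \eqref{pair} is conditioned on $\tilde Y$ or $\tilde Z$, and therefore on $Q$. So $(\kappa,c)=\frac1L\sum_i(\kappa_i,c_i)$, where $(\kappa_i,c_i)$ is \eqref{pair} evaluated given $Q=i$. That is a single-letter pair of the $i$th factor. By Fact~\ref{fact:CN}(a),
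\begin{align*}
R-L\eta\le\sum_iR_i(c_i),\qquad \sum_ic_i\le r+L\eta .
\end{align*}
Let $\eta\downarrow0$. Compactness and upper semicontinuity give ``$\le$'' in \eqref{split}, and also show that the maximum is attained.

Finally, if $r_i^*,r_j^*>0$ and $R_i'(r_i^*)>R_j'(r_j^*)$, then moving a little rate from $j$ to $i$ would increase the sum.
\end{proof}

\subsection{Stationary Gaussian Processes}
\begin{theorem}[{\cite[Theorem~6]{LCV} for the Wiener class}]\label{thm:stat}
Let $\mathbb X,\mathbb Y,\mathbb Z$ be jointly stationary Gaussian processes with continuous spectral densities $S_X,S_Y,S_Z,S_{XY},S_{XZ}$. Suppose that
\begin{align*}
\beta=\frac{|S_{XY}|^2S_Z-|S_{XZ}|^2S_Y}{S_XS_YS_Z-|S_{XY}|^2S_Z}
\end{align*}
has the form $0/0$ at no frequency; the value $+\infty$ is allowed. For $\mu>0$, integrating over $\omega\in[0,2\pi)$, put
\begin{align*}
r_\mu=\frac1{4\pi}\int_{\beta>\mu}\log\frac{\beta(\omega)(\mu+1)}{(\beta(\omega)+1)\mu}\,{\rm d}\omega,\qquad
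R_\mu=\frac1{4\pi}\int_{\beta>\mu}\log\frac{\beta(\omega)+1}{\mu+1}\,{\rm d}\omega .
\end{align*}
Then $R(r_\mu)=R_\mu$, and $R(r)\le R_\mu+\mu(r-r_\mu)$ for all $r\ge0$.
\end{theorem}

\begin{remark}
This determines the whole curve. If $\beta>0$ somewhere, then $r_\mu$ moves continuously from $\infty$ to $0$ as $\mu$ increases, and $R(0)=\lim_{r\downarrow0}R(r)$. Otherwise $R(r)\le\mu r$ for every $\mu>0$, so $R\equiv0$.
\end{remark}

Theorem~\ref{thm:stat} is proved in the next two sections, without using Fact~\ref{fact:CN} or Theorem~\ref{thm:prod}.

\section{One-Shot Comparison of Gaussian Sources}\label{sec:sim}
In the two lemmas of this section, a scheme acts on a single triple of jointly Gaussian vectors. We write $\Sg$ for covariance and $\preceq$ for the positive-semidefinite order.

\begin{lemma}\label{lem:sim}
Suppose that
\begin{align*}
\Sg_{\mb X}\preceq\Sg_{\mb X'},\qquad
\Sg_{\mb X|\mb Y}\preceq\Sg_{\mb X'|\mb Y'},\qquad
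\Sg_{\mb X|\mb Z}\succeq\Sg_{\mb X'|\mb Z'}.
\end{align*}
Then every scheme for $(\mb X',\mb Y',\mb Z')$ yields a scheme for $(\mb X,\mb Y,\mb Z)$ with the same $\mathcal K,\mathcal W$ and no larger $\epsilon+\nu$.
\end{lemma}

\begin{proof}
First suppose $\Sg_{\mb X}=\Sg_{\mb X'}$. This case is the ordering of Gaussian experiments \cite{HT} (see also \cite{VS}), which we prove for completeness. Realize the pair $(\mb X',\mb Y')$ as
\begin{align*}
\mb X'=\mb S+\mb N_2,\qquad \mb S=\mathbb E[\mb X'|\mb Y']+\mb N_1 ,
\end{align*}
where $\mb Y',\mb N_1,\mb N_2$ are independent Gaussian vectors with $\Sg_{\mb N_1}=\Sg_{\mb X'|\mb Y'}-\Sg_{\mb X|\mb Y}$ and $\Sg_{\mb N_2}=\Sg_{\mb X|\mb Y}$. Then $\mb X'-\mb S-\mb Y'$, and $(\mb X',\mb S)$ has the law of $(\mb X,\mathbb E[\mb X|\mb Y])$. So B can pass $\mathbb E[\mb X|\mb Y]$ through $P_{\mb Y'|\mb S}$ and run the given decoder, with the same $\epsilon$. The same construction gives a channel on the second component that turns the law of $(\mb X',\mb Z')$ into that of $(\mb X,\mb Z)$. By data processing, $\nu$ does not increase.

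In general, give all three parties an independent vector $\mb D\sim\mathcal N(\mb 0,\Sg_{\mb X'}-\Sg_{\mb X})$. The source $(\mb X+\mb D,(\mb Y,\mb D),(\mb Z,\mb D))$ has conditional covariances $\Sg_{\mb X|\mb Y}$ and $\Sg_{\mb X|\mb Z}$, so the first case applies to it. Each fixed value of $\mb D$ turns the resulting scheme into a scheme for $(\mb X,\mb Y,\mb Z)$. The average of $\epsilon+\nu$ over these schemes is $\mathbb P[\hat K\ne K]+\log|\mathcal K|-H(K|W,\mb Z,\mb D)$. Choose a value that does at least as well as the average.
\end{proof}

For $\mb A\succ\mb 0$ and $\mb B\succeq\mb 0$, let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $\mb A^{-1}\mb B$, and define
\begin{align*}
\Phi(\mb A,\mb B)=\sum_i\phi(\lambda_i).
\end{align*}
By the Courant--Fischer theorem, the $\lambda_i$ are the min--max values of $\mb v^\top\mb B\mb v/\mb v^\top\mb A\mb v$.

\begin{lemma}\label{lem:conv}
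Let $\mb A=\Sg_{\mb X|\mb Y}\succ\mb 0$ and $\mb B=\Sg_{\mb X|\mb Z}$. Every scheme with $\epsilon+\nu\le\gamma$ satisfies
\begin{align*}
\bigl(1-(1+\mu)\gamma\bigr)\log|\mathcal K|\le\mu\log|\mathcal W|+\Phi(\mb A,\mb B)+\gamma+(1+\mu)\log2 .
\end{align*}
\end{lemma}

\begin{proof}
After an invertible linear map of $\mb X$, we have $\mb A=\mb I$ and $\mb B=\diag(\lambda_i)$. Since $\mb B\preceq\Sg_{\mb X}$, Lemma~\ref{lem:sim} transfers the scheme to a source with constant $\mb Z$ and independent pairs $(X_i,Y_i)$ such that
\begin{align*}
\Var X_i=\lambda_i,\qquad \Var(X_i|Y_i)=\min\{1,\lambda_i\}.
\end{align*}
We work with this source, taking $Y_i=0$ when $\lambda_i\le1$.

Let $T=(K,W)$, $T_i=(T,X^{i-1})$, $y_i=I(T_i;Y_i)$ and $x_i=I(T_i;X_i)-y_i$. Then $T_i-X_i-Y_i$, so $x_i\ge0$. The usual chain-rule argument, using independence and $Y^{i-1}-T_i-Y_i$, gives
\begin{align*}
I(T;\mb X)=\sum_i(x_i+y_i),\qquad I(T;\mb Y)=\sum_iI(T,Y^{i-1};Y_i)\le\sum_iy_i .
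\end{align*}
If $\lambda_i>1$, scale $X_i$ and $Y_i$ to unit variance. Then $Y_i$ is a multiple of $X_i$ plus noise of variance $1/\lambda_i$ independent of $(X_i,T_i)$, and Fact~\ref{fact:EPI} reads
\begin{align*}
e^{-2y_i}\ge(1-1/\lambda_i)\,e^{-2(x_i+y_i)}+1/\lambda_i .
\end{align*}
This rearranges to $y_i\le F(x_i,\lambda_i)$. If $\lambda_i\le1$, then $y_i=0$. In both cases $y_i-\mu x_i\le\phi(\lambda_i)$, so
\begin{align*}
I(T;\mb Y)-\mu I(T;\mb X|\mb Y)=(1+\mu)I(T;\mb Y)-\mu I(T;\mb X)\le\Phi(\mb A,\mb B).
\end{align*}
Finally, $I(T;\mb Y)\ge H(K|W)-H(K|W,\mb Y)$ and $I(T;\mb X|\mb Y)\le H(K,W|\mb Y)$. Apply \eqref{fano1} and \eqref{fano2}.
\end{proof}

\begin{remark}
Strengthening B's observation before applying the entropy power inequality is also the plan of \cite{WO11}, where the stronger observation is constructed from Karush--Kuhn--Tucker conditions. The explicit choice $\diag(\min\{1,\lambda_i\})$ appears in the work of Sheelo, Golan and Pakman \cite{SGP} on partial information decomposition.
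\end{remark}

\section{Approximation of Gaussian Processes and Proof of Theorem~\ref{thm:stat}}\label{sec:stat}
Write $\av f=\frac1{2\pi}\int_0^{2\pi}f(\omega)\,{\rm d}\omega$. A zero of $S_Y$ or $S_Z$ would make $\beta$ equal to $0/0$, so both are positive. Hence
\begin{align*}
a=S_X-|S_{XY}|^2/S_Y,\qquad b=S_X-|S_{XZ}|^2/S_Z
\end{align*}
are continuous, even and nonnegative. We have $\beta=(b-a)/a$, so $a+b>0$ everywhere. With $\lambda(\omega)=b(\omega)/a(\omega)\in[0,\infty]$,
\begin{align*}
r_\mu=\av{s(\lambda)},\qquad R_\mu=\av{k(\lambda)} .
\end{align*}
Put $\mb A_n=\Sg_{X^n|Y^n}$ and $\mb B_n=\Sg_{X^n|Z^n}$. Fix $\sigma^2>\max S_X$, so that $\Sg_{X^n}\preceq\sigma^2\mb I$.

\subsection{The Conditional Covariances}
For $\mb v\in\mathbb R^n$ let $\hat v(\omega)=\sum_{t=1}^nv_te^{\mathrm it\omega}$. For $0\le\ell<n$ let $\omega_\ell=2\pi\ell/n$, and let $\mb q_\ell$ have entries $(\cos t\omega_\ell+\sin t\omega_\ell)/\sqrt n$. For an even $2\pi$-periodic function $f$, put $\mb C_n(f)=\sum_\ell f(\omega_\ell)\mb q_\ell\mb q_\ell^\top$. Pairing $\ell$ with $-\ell$ modulo $n$ gives
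\begin{align}\label{circ}
\mb v^\top\mb C_n(f)\mb v=\frac1n\sum_\ell f(\omega_\ell)|\hat v(\omega_\ell)|^2 .
\end{align}
The case $f=1$ shows that the $\mb q_\ell$ form an orthonormal basis. Let $\mathcal V_{n,m}\subseteq\mathbb R^n$ consist of the vectors whose first $m$ and last $m$ entries vanish. We need the following form of the familiar circulant approximation \cite{Gray}.

\begin{lemma}\label{lem:approx}
For all $\mb v\in\mathbb R^n$ we have $\mb v^\top\mb A_n\mb v\ge\av{a|\hat v|^2}$. For each $\delta>0$ there is an $m$ such that, for all $n>2m$ and $\mb v\in\mathcal V_{n,m}$,
\begin{align*}
|\mb v^\top(\mb A_n-\mb C_n(a))\mb v|\le\delta\|\mb v\|^2,\qquad
|\mb v^\top(\mb B_n-\mb C_n(b))\mb v|\le\delta\|\mb v\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
Use the convention $\mathbb E[X_tY_u]=\av{S_{XY}e^{\mathrm i(t-u)\omega}}$, and let $g=S_{XY}/S_Y$. Completing the square gives
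\begin{align}\label{square}
\mb v^\top\mb A_n\mb v=\min_{\mb w\in\mathbb R^n}\Var(\mb v^\top X^n-\mb w^\top Y^n)
=\av{a|\hat v|^2}+\min_{\mb w\in\mathbb R^n}\av{S_Y|\hat w-g\hat v|^2},
\end{align}
which proves the first claim.

By Fej\'er's theorem, for all large $m$ there are trigonometric polynomials $p$ and $f$ of degree at most $m$, with real Fourier coefficients, such that $S_Y|p-g|^2\le\delta/3$ and $|f-a|\le\delta/3$. For $\mb v\in\mathcal V_{n,m}$ we may choose $\hat w=p\hat v$, so the last term of \eqref{square} is at most $\delta\|\mb v\|^2/3$. The polynomial $f|\hat v|^2$ has degree less than $n$, so its mean equals its average over the points $\omega_\ell$. By \eqref{circ}, $\av{a|\hat v|^2}$ is therefore within $2\delta\|\mb v\|^2/3$ of $\mb v^\top\mb C_n(a)\mb v$. The proof for $\mb B_n$ is the same.
\end{proof}

\subsection{Achievability}
Divide $[0,2\pi)$ into $J$ equal half-open intervals $I_j$. Take $m$ from Lemma~\ref{lem:approx} with $\delta=1/J$, and put
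\begin{align*}
a_j=\sup_{I_j}a+\delta,\qquad b_j=\inf_{I_j}b-\delta .
\end{align*}
Keep only the indices with $b_j>a_j$. For each of them, $\operatorname{span}\{\mb q_\ell:\omega_\ell\in I_j\}\cap\mathcal V_{n,m}$ has dimension at least $N=\lfloor n/J\rfloor-2m$. Choose $N$ orthonormal vectors in each of these mutually orthogonal spaces, and let $\mb M$ have all these vectors as its rows. By Lemma~\ref{lem:approx},
\begin{align*}
\mb M\Sg_{X^n}\mb M^\top\preceq\sigma^2\mb I,\qquad
\mb M\mb A_n\mb M^\top\preceq\bigoplus_ja_j\mb I_N,\qquad
\mb M\mb B_n\mb M^\top\succeq\bigoplus_jb_j\mb I_N .
\end{align*}
These are the hypotheses of Lemma~\ref{lem:sim} for $(\mb MX^n,Y^n,Z^n)$, where the primed source consists of $N$ samples of each of the independent sources $\mathsf G(\sigma^2,a_j,b_j)$. Run the schemes of Fact~\ref{fact:WO} in parallel on these sources, with $x=s(b_j/a_j)$, and transfer the result by Lemma~\ref{lem:sim}. Since $N/n\to1/J$, the pair
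\begin{align*}
\bigl(\av{k(\lambda^{(J)})},\ \av{s(\lambda^{(J)})}\bigr)
\end{align*}
is achievable, where $\lambda^{(J)}$ equals $b_j/a_j$ on the intervals kept and $0$ elsewhere.

Since $\lambda^{(J)}\le\lambda$, the message rate is at most $r_\mu$. By continuity of $a$ and $b$, we have $\lambda^{(J)}(\omega)\to\lambda(\omega)$ as $J\to\infty$ wherever $\lambda(\omega)>1$. Fatou's lemma now gives $R(r_\mu)\ge R_\mu$, including when $R_\mu=\infty$.

\subsection{Converse}
We may assume $R_\mu<\infty$. Then $\log(1+\lambda)=\log(a+b)-\log a$ is integrable. Since $a+b$ is continuous and positive, $\log a$ is integrable. In particular $a>0$ almost everywhere, so $\mb A_n\succ\mb 0$ by Lemma~\ref{lem:approx}. By Lemma~\ref{lem:conv} and \eqref{phi}, it remains to show that
\begin{align}\label{goal}
\limsup_{n\to\infty}\frac1n\Phi(\mb A_n,\mb B_n)\le\av{\phi(\lambda)}=R_\mu-\mu r_\mu .
\end{align}

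Fix $\delta>0$, take $m$ from Lemma~\ref{lem:approx}, and put $\mb A'=\mb A_n+3\delta\mb I$ and $\mb B'=\mb B_n+\delta\mb I$. Replacing $\mb A'$ by $\mb A_n$ multiplies each ordered eigenvalue of $(\mb A')^{-1}\mb B'$ by a factor at least $1$, and these factors have product $\det\mb A'/\det\mb A_n$. So \eqref{lip} gives
\begin{align}\label{two}
\Phi(\mb A_n,\mb B_n)\le\Phi(\mb A_n,\mb B')\le\Phi(\mb A',\mb B')+\tfrac12\log\det(\mb I+3\delta\mb A_n^{-1}).
\end{align}

Consider the first term on the right. For nonzero $\mb v$ in $\mathcal V_{n,m}$, a subspace of codimension $2m$,
\begin{align*}
\frac{\mb v^\top\mb B'\mb v}{\mb v^\top\mb A'\mb v}\le\frac{\mb v^\top\mb C_n(b+2\delta)\mb v}{\mb v^\top\mb C_n(a+2\delta)\mb v}.
\end{align*}
Let $\lambda'=(b+2\delta)/(a+2\delta)$. By Courant--Fischer, the $(i+2m)$th largest eigenvalue of $(\mb A')^{-1}\mb B'$ is at most the $i$th largest of the numbers $\lambda'(\omega_\ell)$. The top $2m$ eigenvalues are at most $(\sigma^2+\delta)/(3\delta)$. Since $\lambda'$ is continuous and $\lambda'\le\max\{1,\lambda\}$,
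\begin{align*}
\frac1n\Phi(\mb A',\mb B')\le\frac1n\sum_\ell\phi(\lambda'(\omega_\ell))+O(1/n)\ \longrightarrow\ \av{\phi(\lambda')}\le\av{\phi(\lambda)} .
\end{align*}

For the second term, let $\mb u_1,\dots,\mb u_n$ be orthonormal eigenvectors of $\mb A_n$. Then $\av{|\hat u_i|^2}=1$ and $\sum_i|\hat u_i(\omega)|^2=n$. By Lemma~\ref{lem:approx}, the eigenvalue of $\mb u_i$ is at least $\av{a|\hat u_i|^2}$. The function $x\mapsto\log(1+3\delta/x)$ is decreasing and convex, so Jensen's inequality gives
\begin{align*}
\frac1n\log\det(\mb I+3\delta\mb A_n^{-1})\le\frac1n\sum_i\av{|\hat u_i|^2\log(1+3\delta/a)}=\av{\log(1+3\delta/a)} .
\end{align*}
The right side tends to $0$ as $\delta\downarrow0$, by dominated convergence. Together with \eqref{two}, this proves \eqref{goal} and Theorem~\ref{thm:stat}.\hfill$\square$

\section{Discussion}
For memoryless vector Gaussian sources, \cite{LCV} obtains water-filling under a commutativity condition that allows five covariance matrices to be diagonalized at once. Lemma~\ref{lem:sim} leaves only two matrices, and these can be diagonalized together by a congruence. The condition can therefore be dropped.

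\begin{corollary}
Consider a memoryless vector Gaussian source with $\Sg_{\mb X|\mb Y}\succ\mb 0$, and let $\lambda_i$ be the eigenvalues of $\Sg_{\mb X|\mb Y}^{-1}\Sg_{\mb X|\mb Z}$. Then for every $\mu>0$,
\begin{align*}
R\Bigl(\sum_is(\lambda_i)\Bigr)=\sum_ik(\lambda_i).
\end{align*}
\end{corollary}

\begin{proof}
The converse is Lemma~\ref{lem:conv} applied to $n$ samples. For achievability, choose coordinates with $\Sg_{\mb X|\mb Y}=\mb I$ and $\Sg_{\mb X|\mb Z}=\diag(\lambda_i)$, and let A keep those with $\lambda_i>1$. Apply Fact~\ref{fact:WO} and Lemma~\ref{lem:sim} to independent sources $\mathsf G(\sigma^2,1,\lambda_i)$ with $\sigma^2$ large.
\end{proof}

This evaluates the matrix optimization of \cite{WO11}. Its two limits were known: $\mu\downarrow0$ gives the key rate with unlimited communication \cite[Eq.~(3)]{WO11}, and the slope $\max\{\lambda_1-1,0\}$ at $r=0$ is the key per bit of communication found in \cite[Theorem~5]{LCV}.

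\appendix[Fact~\ref{fact:CN} for General Alphabets]
Reference \cite{LCV} uses Fact~\ref{fact:CN} for continuous sources as well as finite ones. We record the routine extension so that Theorem~\ref{thm:prod} needs no further hypothesis on the alphabets.

\emph{Part (b).} The standard converse \cite{CN} does not use finiteness, as noted in \cite{WO11}. Given a scheme, put $U_t=(W,Y^{t-1},Z_{t+1}^n)$. Then $(U_t,K)-X_t-(Y_t,Z_t)$; let $(\kappa_t,c_t)$ be the corresponding pair. The sum $\sum_t\kappa_t$ telescopes to $H(K|W,Z^n)-H(K|W,Y^n)$. By independence of the samples,
\begin{align*}
\sum_tc_t\le\sum_tI(K,W;X_t,Z_t|Y^n,X_{t+1}^n,Z_{t+1}^n)\le H(K,W|Y^n).
\end{align*}
We may assume $R>0$. With probability $\min\{1,nR/\log|\mathcal K|\}$ use $(U_t,K)$ for a uniformly random $t$, and otherwise use constants, recording the choice in $U$. By \eqref{fano1} and \eqref{fano2}, the resulting pair has $\kappa\ge R-o(1)$ and $c\le r+o(1)$.

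\emph{Part (a).} Quantizing $U$ does not increase $c$, and by martingale convergence a fine quantization changes $\kappa$ arbitrarily little. So let $T=(U,V)$ be finite. Then $\kappa$ and $c=H(T|Y)-H(T|X)$ are sums of expectations of fixed continuous functions of the posteriors $P_{T|X}$, $P_{T|Y}$ and $P_{T|Z}$. Make the following changes, with distances measured in total variation.
\begin{enumerate}
\item Let $X'$ be $P_{T|X}$ rounded to a finite $\eta$-net, and redraw $T$ from the distribution $X'$.
\item Let $Y'$ be $P_{X'|Y}$ rounded to a finite $\eta$-net.
\item Upgrade the eavesdropper, in the spirit of \cite{TV}. Triangulate the simplex of laws of $X'$ with mesh $\eta$. Given $Z$, choose a vertex $Z'$ of the cell containing $P_{X'|Z}$, with the barycentric coordinates as probabilities. Couple $X'$ to these variables by $P_{X'|Z,Z'}=Z'$. This preserves the law of $(X',Z)$ and gives $X'-Z'-Z$.
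\end{enumerate}
Any scheme for the finite source with these laws of $(X',Y')$ and $(X',Z')$ works at least as well for $(X,Y,Z)$. The three posteriors of $T$ have moved by $O(\eta)$, so the new single-letter pair tends to $(\kappa,c)$ as $\eta\downarrow0$. The finite case and upper semicontinuity give $\kappa\le R(c)$.

\end{document}
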